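# NORMS FOR WHICH EFFICIENT SOLUTIONS OF LOCATION PROBLEMS ARE JOINED BY SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kon showed that any two efficient solutions of a rectilinear location problem in $\mathbb R^3$ are joined by a zig-zag path of efficient solutions, which is a shortest path. We determine all norms on $\mathbb R^n$, $n\ge3$, for which such shortest paths exist for every finite set of demand points. Up to linear isometry, they are $\ell_1$, $\ell_2$ and $\ell_\infty$. For weakly efficient solutions, only $\ell_1$ and $\ell_2$ remain. We also show that, for each block norm on $\mathbb R^3$ not linearly isometric to $\ell_1$ or $\ell_\infty$, the efficient set of $m$ points has $\Theta(m^2)$ vertices in the worst case, and we list them in $O(m^2\log m)$ time.

2020 *Mathematics Subject Classification.* 90B85, 90C29, 52A21.
*Key words and phrases.* location problem, efficiency, shortest path, block norm, two-level polytope.

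## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with unit ball $B$, and let $D=\{d_1,\dots,d_m\}$ be a set of demand points. The multicriteria and minisum location problems are

$$\text{(P)}\quad \min_x f(x)\equiv(\|x-d_1\|,\dots,\|x-d_m\|),\qquad\qquad (\mathrm P_\lambda)\quad \min_x\sum_{i=1}^m\lambda_i\|x-d_i\| .$$

A point $x'$ *dominates* $x$ if $f(x')\le f(x)$ and $f(x')\ne f(x)$. The undominated points are *efficient*, and they form the set $E(D)$. A point is *weakly efficient* if no point is strictly closer to every $d_i$. These points form the set $W(D)$. The norm is a *block norm* if $B$ is a polytope. Norms are identified up to linear isometry, and superscripts denote coordinates.

For the Euclidean norm $\ell_2$, both sets equal $\operatorname{conv}D$. For the rectilinear norm $\ell_1$ they are usually not convex. Kon [12] found two substitutes for convexity in $\mathbb R^3$ and based an $O(m^4)$ algorithm on them. His Corollaries 1 and 2 give the following properties, which make sense for any norm.

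**(C)** For every finite $D$, the set $E(D)$ is *convex along* every extreme point $v$ of $B$. That is, its intersection with each line parallel to $v$ is convex.

**(Z)** For every finite $D$, the set $E(D)$ is *geodesic*. That is, any $x,x'\in E(D)$ are joined in $E(D)$ by a path of length $\|x-x'\|$.

Property (Z) says that a facility can always be moved from one efficient site to another, without a detour, through efficient sites only. We ask which norms have it.

In the plane many norms do, because $E(D)=\operatorname{conv}D$ for every strictly convex planar norm (see [6]). In higher dimensions, the geodesic subsets of $\ell_1$ are studied in the theory of lopsided sets [1, 14], and efficiency for $\ell_\infty$ is closely related to tight spans [3]. Earlier characterizations of norms by location problems, such as [5, 17], concern the position of solutions relative to $\operatorname{conv}D$ and single out $\ell_2$. We know of no earlier classification for (C) or (Z).

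On the computational side, Chepoi and Nouioua [2] construct $E(D)$ in $\mathbb R^3$ in $O(m\log m)$ time for $\ell_1$ and in $O(m\log^2m)$ time for $\ell_\infty$. For a general block norm, $E(D)$ is a union of cells of a subdivision [4], which has $O(m^3)$ cells in $\mathbb R^3$.

In this article we prove the following for $n\ge3$, with no smoothness or polyhedrality assumed in the first three items.

- Property (Z) holds exactly for $\ell_1$, $\ell_2$ and $\ell_\infty$ (Theorem 6).
- Property (C) holds exactly for these and for one further norm, namely
$$\|x\|_\star\equiv\max\{|x^1|,|x^2|,|x^3|\}+|x^4|\quad\text{on }\mathbb R^4$$
(Theorem 6).
- $W(D)$ is geodesic for all finite $D$ exactly for $\ell_1$ and $\ell_2$ (Theorem 7).
- For each block norm on $\mathbb R^3$ other than $\ell_1$ and $\ell_\infty$, the largest number of vertices of $E(D)$ is $\Theta(m^2)$, and they can be listed in $O(m^2\log m)$ time (Theorems 8 and 9). So the near-linear bounds of [2] are impossible for listing the vertices under any other block norm.

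Section 2 turns (C) into a condition on gradients. Section 3 extends Kakutani's characterization of Euclidean space, which leaves only a class of polytopes to be examined. Section 4 examines this class, and section 5 completes the classifications. Section 6 treats block norms on $\mathbb R^3$, and section 7 concludes.

## 2. Gradients along extreme directions

In this section, we derive necessary conditions for convexity along a vector.

Let $K$ be the unit ball of the dual norm, so that $\partial\|y\|=\{g\in K:\langle g,y\rangle=\|y\|\}$. A point $y$ is *regular* if the norm is differentiable there, and then $\nabla(y)$ denotes the gradient. Almost every point is regular. All subgradients at points near a regular point $y$ are near $\nabla(y)$. The set $\Gamma$ of gradients is symmetric and spans $\mathbb R^n$.

A point $x$ solves $(\mathrm P_\lambda)$ if and only if $\sum\lambda_ig_i=0$ for some $g_i\in\partial\|x-d_i\|$. For $\lambda>0$, such a point is efficient. In particular, $x$ is efficient if some choice of the $g_i$ positively spans $\mathbb R^n$.

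**Theorem 1.** (See [4, 6].) *A point is weakly efficient if and only if it solves $(\mathrm P_\lambda)$ for some $\lambda\ge0$, $\lambda\neq0$. For a block norm, a point is efficient if and only if it solves $(\mathrm P_\lambda)$ for some $\lambda>0$.*

For a block norm, $E(D)$ and $W(D)$ are therefore finite unions of polytopes, and are compact.

**Lemma 1.** *A geodesic set is convex along every extreme point $v$ of $B$.*

*Proof.* Let $z$ be an inner point of a shortest path from $x$ to $x+tv$, $t>0$. Then $\|z-x\|+\|x+tv-z\|=t$. This expresses $v$ as a convex combination of the unit vectors in the directions $z-x$ and $x+tv-z$. Both equal $v$, so the path is the line segment. □

We call $(a,b)$ a *$v$-step* if $a=\nabla(y)$ and $b=\nabla(y+tv)$ for some $y$ and some $t>0$. By scaling, we may take $t=1$. If $(a,b)$ is a $v$-step, so is $(-b,-a)$. A vector $u\neq0$ is *elementary* if $u^\perp$ is spanned by elements of $\Gamma$.

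**Lemma 2.** *Let $v\ne0$.*

(i) *Suppose that $E(D)$ is convex along $v$ whenever $|D|\le2n+1$, and let $u$ be elementary. Then $\operatorname{sgn}\langle\cdot,u\rangle$ cannot decrease on one $v$-step and increase on another.*

(ii) *Suppose that $W(D)$ is convex along $v$ whenever $|D|\le4$, and let $u$ be any vector. Then $\langle\cdot,u\rangle$ cannot pass from positive to negative on one $v$-step and from negative to positive on another.*

*Proof.* (i) Assume that both kinds of step exist. Replacing $(a,b)$ by $(-b,-a)$ where necessary, we obtain $y_1,y_2$ with

$$\langle\nabla(y_1),u\rangle\ge0>\langle\nabla(y_1+v),u\rangle,\qquad \langle\nabla(y_2),u\rangle\ge0>\langle\nabla(y_2-v),u\rangle .$$

Choose a regular $y_3$ with $\langle\nabla(y_3),u\rangle>0$. Choose regular $y_4,\dots,y_{2n+1}$ whose gradients are a basis of $u^\perp$ and its negatives. Multiply $y_3,\dots,y_{2n+1}$ by a large number, and put $d_i=-y_i-\varepsilon u$ with $\varepsilon>0$ small.

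We have $\|y_i+\varepsilon u\|\ge\|y_i\|+\varepsilon\langle\nabla(y_i),u\rangle\ge\|y_i\|$, with strict inequality for $i=3$. So $-\varepsilon u$ dominates $0$.

The vectors $\nabla(y_1+v),\nabla(y_3),\dots,\nabla(y_{2n+1})$ positively span $\mathbb R^n$, and this is an open condition. The subgradients at $v-d_i$, $i\ne2$, are close to them. Hence $v\in E(D)$. Using $y_2$, we get $-v\in E(D)$ in the same way. This is a contradiction.

(ii) Now we have $y_1,y_2$ as above with all four inequalities strict. For large $\rho$, take the demand points

$$-y_1,\qquad v+\rho(y_1+v),\qquad -y_2,\qquad -v+\rho(y_2-v).$$

The point $v$ lies on the segment between the first two, and $-v$ on the segment between the last two. So $\pm v\in W(D)$. At $0$, every subgradient of each of the four distances is positive on $u$. So $0\notin W(D)$. □

A subspace is *1-complemented* if it is the range of a linear projection of norm one. A *plane* in this section and the next is a two-dimensional subspace.

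**Lemma 3.** *Suppose that, on each line parallel to $v$, the gradients at the regular points span a space of dimension at most two. Then every plane containing $v$ is 1-complemented.*

*Proof.* For almost every $y$, almost every point of $y+\mathbb Rv$ is regular. Let $V$ be the span of the gradients on such a line, and put $L=\operatorname{span}\{y,v\}$. By density and symmetry,

$$\|z\|=\max\{\langle g,z\rangle:g\in V\cap K\}\qquad(z\in L).$$

Hence $\mathbb R^n=L\oplus V^\perp$, and the projection onto $L$ along $V^\perp$ has norm one. The other planes through $v$ are limits of these, and we take limits of the projections. □

## 3. Planes through extreme points

In this section, we determine the norms for which the conclusion of Lemma 3 holds at every extreme point.

**Theorem 2.** (Kakutani [11].) *If $n\ge3$ and every plane is 1-complemented, then the norm is Euclidean.*

A local version is proved in [9]. Planes through prescribed vectors were studied by Calvert and Fitzpatrick; see [18, Section 6].

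We call a block norm *two-level* if $|\langle g,v\rangle|=1$ for all vertices $g$ of $K$ and $v$ of $B$. These are the finite-dimensional real CL-spaces.

**Theorem 3.** *Let $n\ge3$. Every plane containing an extreme point of $B$ is 1-complemented if and only if the norm is Euclidean or two-level.*

*Proof.* The Euclidean norm clearly has the property. For a two-level norm, the slope at a regular point of a line parallel to a vertex is $\pm1$. Regular points of the line with equal slopes have equal gradients, so Lemma 3 applies. We prove the converse in three steps.

*Step 1: all half-planes bounded by $\mathbb Rv$ look alike.* Fix an extreme point $v$, and put

$$p(x)\equiv\lim_{t\to\infty}(\|x+tv\|-t)=\max_{g\in\partial\|v\|}\langle g,x\rangle,\qquad \Sigma\equiv\{y:p(y)=0,\ \|y\|=1\}.$$

We have $p(x+tv)=p(x)+t$. So each $x\notin\mathbb Rv$ is uniquely $sy+tv$ with $s>0$ and $y\in\Sigma$, and then $t=p(x)$. We claim that

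$$N(s,t)\equiv\|sy+tv\|\quad(s\ge0)\qquad\text{does not depend on }y\in\Sigma.\tag{1}$$

Since $n\ge3$, the set $\mathbb R^n\setminus\mathbb Rv$ is connected. Hence any two points of $\Sigma$ are joined by a Lipschitz path $y(\tau)$ in $\Sigma$. Fix $t$ and put $\varphi(\tau)=\|y(\tau)+tv\|$. Let $y$ and $\varphi$ be differentiable at $\tau_0$, and write $y_0=y(\tau_0)$. Let $\pi$ be a norm-one projection onto $\operatorname{span}\{y_0,v\}$, and write

$$\pi y(\tau_0+h)=(1+h\alpha)y_0+h\beta v+o(h).$$

Since $\pi$ fixes $v$, we have $p(\pi x)\le p(x)$. Thus $h\beta+o(h)\le0$ for both signs of $h$, and $\beta=0$. Next, $\|\pi y(\tau_0+h)\|\le1$ gives $\alpha=0$. Therefore

$$\varphi(\tau_0+h)\ge\|\pi y(\tau_0+h)+tv\|=\varphi(\tau_0)+o(h),$$

and $\varphi'(\tau_0)=0$. So $\varphi$ is constant, and (1) follows by homogeneity.

*Step 2: the norm is Euclidean or a block norm.* We have $N(s,1)\ge1=N(0,1)$. Put $\ell(v)\equiv\max\{s:N(s,1)=1\}$. Let $w\ne v$ be an extreme point such that $[v,w]$ lies on the unit sphere. Then $p(w-v)=0$, so $w=v+sy$ with $y\in\Sigma$ and $s=\|w-v\|\le\ell(v)$. Equality holds because $w$ is extreme. Thus

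$$\ell(v)=\|v-w\|=\ell(w)\quad\text{for distinct extreme points of a proper face of }B.\tag{2}$$

If $B$ is strictly convex, Theorem 2 applies. Otherwise (2) gives $\ell>0$ such that the symmetric set $S$ of extreme points with $\ell(v)=\ell$ is nonempty.

Let $v\in S$, and let $w=sy+tv$ be another extreme point at a small distance $\delta$ from $v$. Then $t\ge1-\delta$ and $0<s\le2\delta$. If $2\delta<\ell(1-\delta)$, then $1=N(s,t)=t$ and $s<\ell$, so $w$ is not extreme. Hence $S$ is uniformly separated, and therefore finite.

For $v\in S$ and $y\in\Sigma$, the segment $[v,v+\ell y]$ lies in a proper face of $B$. By (2), all extreme points of this face are in $S$. So the cone generated by $\operatorname{conv}S-v$ contains $\Sigma$ and $-v$. It therefore contains $\{p\le0\}$, which contains $B-v$. A polytope is the intersection of its tangent cones at its vertices. Hence $B=\operatorname{conv}S$.

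*Step 3: the block norm is two-level.* Assume that $|\langle g,v\rangle|<1$ for vertices $g$ of $K$ and $v$ of $B$. Put $q(x)\equiv p(-x)$. By (1), $q$ has a constant value $\kappa$ on $\Sigma$. Since $\partial\|v\|$ is a facet of $K$, we have $p+q>0$ outside $\mathbb Rv$, so $\kappa>0$. For $x=sy+tv$, we have $p=t$ and $q=\kappa s-t$. In particular, $\Sigma=\{p=0,\ q=\kappa\}$.

The function $N$ is linear on each of finitely many sectors. Its slopes in $t$ on the maximal such sectors are distinct and run from $-1$ to $1$. So the cone $C\equiv\{x:\|x\|=\langle g,x\rangle\}$ is mapped by $(s,t)$ into the sector $\Theta$ of slope $\langle g,v\rangle$, and $s>0$ on $\Theta\setminus\{0\}$. On $\Theta$ we can write

$$N=\theta p+(1-\theta)q+\gamma(p+q),\qquad\theta=\tfrac12(1+\langle g,v\rangle)\in(0,1).$$

Here $\gamma\ge0$, because $N\ge\max\{p,q\}$.

Thus a positive combination of the convex functions $p$ and $q$ is linear on $C$. Both are then linear on $C$, say $p=\langle b,\cdot\rangle$ and $q=\langle c,\cdot\rangle$, where $b,-c\in\partial\|v\|$. The set

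$$A\equiv\{y:\ p(y)\le0=\langle b,y\rangle,\ \ q(y)\le\kappa=\langle c,y\rangle\}$$

is a polytope contained in $\Sigma$, and $C=\{sy+tv:y\in A,\ (s,t)\in\Theta\}$. Since $\dim C\ge3$, the polytope $A$ has two distinct vertices $y,y'$.

Let $(s_1,t_1)$ and $(s_2,t_2)$ be the ends of the segment $\Theta\cap\{N=1\}$. The map $(s,t)$ is linear on $C$. Hence $s_iA+t_iv$, $i=1,2$, are faces of the facet of $B$ with normal $g$. The four points $s_iy+t_iv$ and $s_iy'+t_iv$ are vertices of this facet, and by (2) all their mutual distances equal $\ell$.

This gives $s_1=s_2$. With $e=s_1(y-y')\ne0$ and $\tau=t_2-t_1$, it also gives $\|\tau v\|=\|\tau v\pm e\|=\ell$. So $v$ is not extreme, a contradiction. □

**Corollary 1.** *Let $n\ge3$. If the hypothesis of Lemma 2(i), or that of Lemma 2(ii), holds for every extreme point $v$ of $B$, then the norm is Euclidean or two-level.*

*Proof.* Suppose that linearly independent gradients $a,g,b$ occur in this order on a line parallel to $v$. Then $(a,g)$ and $(g,b)$ are $v$-steps. Extending $a,g,b$ to a basis chosen from $\Gamma$, we find an elementary $u$ with signs $0,+,0$ on them. There is also a vector with signs $+,-,+$. These contradict (i) and (ii), respectively. So Lemma 3 and Theorem 3 apply. □

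## 4. Two-level norms

In this section, we find the two-level norms which satisfy the conclusion of Lemma 2(i).

Let the norm be two-level, and let $P$ be a face of $K$. Each facet of $P$ has a *height*: an affine function on $P$ which vanishes on the facet and equals $1$ at all other vertices. It is the restriction of $\frac12(1+\langle\cdot,v\rangle)$ for some vertex $v$ of $B$. So $P$ is affinely isomorphic to a polytope with vertices in $\{0,1\}^{\dim P}$. In particular, the two-dimensional faces are triangles and parallelograms. Descriptions of faces below are up to affine isomorphism.

**Theorem 4.** (Kaibel and Wolff [10].) *A simple polytope with vertices in $\{0,1\}^k$ is a product of simplices.*

If $[a,b]$ is an edge of $K$ and $\langle a,v\rangle<\langle b,v\rangle$, then $(a,b)$ is a $v$-step. To see this, take $y$ exposing the edge and consider $y\pm\varepsilon v$.

A *cut* of a proper face $P$ is a nonconstant affine function on $\operatorname{aff}P$ whose zero set is affinely spanned by vertices of $P$. Since $0\notin\operatorname{aff}P$, affinely independent vertices of $P$ extend to a basis consisting of vertices of $K$. Hence every cut is the restriction of $\langle\cdot,u\rangle$ for some elementary $u$.

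Throughout this section, we assume the hypothesis of Lemma 2(i) for all vertices of $B$. Every proper face $P$ then has the following properties.

**(M)** Let $r$ be a height, and direct the edges from $r=0$ to $r=1$. The sign of a cut cannot increase on one of these edges and decrease on another.

**(T)** No cut has the three signs $+,0,-$ at the vertices of a triangular face.

For (T), apply (M) to a facet which contains the two nonzero vertices but not the third.

**Lemma 4.** *If a proper face $P$ of $K$ is not simple but all its facets are simple, then $P$ is an octahedron.*

*Proof.* Put $k=\dim P\ge3$. Choose coordinates in $\operatorname{aff}P$ so that $0$ is a vertex with more than $k$ neighbours. Let $\Phi$ be a facet through $0$, with height $r_0$, and let $e_1,\dots,e_{k-1}$ be the neighbours of $0$ in $\Phi$.

For each $i$, a second facet contains $0$ and all $e_j$, $j\neq i$. Let $r_i$ be its height. This facet is simple, so it contains exactly one neighbour of $0$ outside $\Phi$. In the coordinates $(r_0,\dots,r_{k-1})$, the $e_i$ are unit vectors. Each neighbour $f\notin\Phi$ satisfies

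$$f+\sum_{i\in Z(f)}e_i=z\equiv(1,\dots,1),\qquad Z(f)\equiv\{i:r_i(f)=0\},$$

and the sets $Z(f)$ partition $\{1,\dots,k-1\}$. There are at least two such neighbours. No $Z(f)$ is empty, since otherwise $f=z$ would be a sum of other edge vectors.

So the neighbours split into at least two *classes* $\{f\}\cup\{e_i:i\in Z(f)\}$, each with sum $z$. By counting dimensions, the equalities of the class sums generate all linear relations among the neighbours. Choose one member of each class, give it the value $1$, and give the other neighbours the value $0$. This defines a linear function which is nonnegative on $P$ and vanishes on $k-1$ independent neighbours. Hence it is a height.

If $e_i$ and $e_j$ lie in different classes, one of these heights equals $2$ at $e_i+e_j$. So they span a triangle and not a parallelogram. By Theorem 4, they belong to the same simplex factor of $\Phi$. As there are at least two classes, $\Phi$ is a simplex.

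If $e_i\ne e_j$ were in the same class, the values $1$ at $e_i$, $-1$ at $e_j$ and $0$ at the other neighbours would define a cut violating (T). Thus the classes are pairs $z/2\pm w_i$, $i=1,\dots,k-1$.

At a vertex $\alpha z/2+\sum x^iw_i$, the heights found above are $\frac12(\alpha+\sum\pm x^i)$, with all choices of signs. They take only the values $0$ and $1$. Hence the vertex is $0$, a neighbour of $0$, or $z$.

If $z$ is not a vertex, then $P$ is a pyramid with apex $0$. The cut $x^1$ violates (M) on the edges from $z/2\pm w_1$ to $0$. So $P$ is a cross-polytope, which we write as $\operatorname{conv}\{\pm w_1,\dots,\pm w_k\}$ in new coordinates.

If $k\ge4$, take the cut $1+\sum x^i$ and the height $\frac12(1+x^1+x^2-x^3-\dots-x^k)$. The sign increases from $-w_1$ to $w_2$ and decreases from $w_3$ to $-w_4$. This violates (M), so $k=3$. □

**Lemma 5.** *No proper face $P$ of $K$ has an octahedron as a facet.*

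*Proof.* Suppose otherwise. Use coordinates $(x^1,x^2,x^3,r)$, where $r$ is the height of the octahedron and its vertices $\pm w_1,\pm w_2,\pm w_3$ are the signed unit vectors in $r=0$.

Suppose that two vertices $h,h'$ with $r=1$ differ in two coordinates, say $x^1$ and $x^2$. Put $\delta=h-h'$. The cut through $\pm w_3,h,h'$ has the form $\delta^2x^1-\delta^1x^2+cr$. It violates (T) on a triangle of the octahedron.

Otherwise the vertices with $r=1$ lie on a line parallel to an axis. Some coordinate, say $x^2$, has a constant value $c$ on them. Then $x^2-cr$ is a cut. Each of $\pm w_2$ has an edge going to $r=1$, and these two edges violate (M). □

**Theorem 5.** *Let $n\ge3$. If $E(D)$ is convex along every extreme point of $B$ whenever $|D|\le2n+1$, then the norm is $\ell_1$, $\ell_2$, $\ell_\infty$ or $\|\cdot\|_\star$.*

*Proof.* By Corollary 1, we may assume that the norm is two-level. Let $F=\partial\|v\|$ be a facet of $K$, so that $K=\operatorname{conv}(F\cup-F)$. By Lemmas 4 and 5 and Theorem 4, $F$ is an octahedron or a product of simplices. Write $\Delta_a$ for an $a$-dimensional simplex.

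If $F$ is a simplex, the norm is $\ell_\infty$. If $F$ is a product of segments, it is $\ell_1$. If $F$ is an octahedron or $\Delta_2\times\Delta_1$, then $K$ is the product of an octahedron and a segment, and the norm is $\|\cdot\|_\star$. Two cases remain.

(a) $F$ has at least three factors, one of dimension at least two. Then it has a face $\Delta_2\times[-1,1]^2$. Use barycentric coordinates $\mu^1,\mu^2,\mu^3$ on the triangle and $s^1,s^2$ on the square. The function $2\mu^1-2\mu^2+s^1+s^2$ vanishes at four affinely independent vertices, so it is a cut. It violates (T) on the triangle $s=(1,-1)$.

(b) $F=\Delta_a\times\Delta_b$ with $a\ge3$, $b\ge1$, or with $a=b=2$. Denote its vertices by $g_{ij}$, $0\le i\le a$, $0\le j\le b$.

For $i\ne i'$ and $j\ne j'$, some affine function on $F$ has its maximum $1$ only at $g_{ij}$ and its minimum $-1$ only at $g_{i'j'}$. Its linear extension exposes $[-g_{i'j'},g_{ij}]$ as an edge of $K$. So $(-g_{i'j'},g_{ij})$ is a $v$-step.

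For a nonempty proper set $I$ of indices, $u(g_{ij})=\mathbf 1[i\in I]-\mathbf 1[j=0]$ is a cut, since its zeros determine it up to a factor. Its sign changes by $u(g_{ij})+u(g_{i'j'})$ on the above step.

- If $a\ge3$, take $I=\{0,1\}$. The pairs $(g_{00},g_{11})$ and $(g_{20},g_{31})$ give $+1$ and $-1$.
- If $a=b=2$, take $I=\{0\}$. The pairs $(g_{01},g_{12})$ and $(g_{10},g_{21})$ give $+1$ and $-1$.

Both contradict Lemma 2(i). □

## 5. Shortest paths of efficient solutions

In this section, we examine the remaining norms and prove the main theorems.

We use Menger's theorem [16]: a complete metric space is geodesic if any two distinct points $x,x'$ have a third point $z$ with $d(x,z)+d(z,x')=d(x,x')$. The next proof is the argument of [12], which does not depend on the dimension.

**Lemma 6.** *For $\ell_1$, the sets $E(D)$ and $W(D)$ are geodesic.*

*Proof.* Let $x\neq x'$ solve $(\mathrm P_\lambda)$ and $(\mathrm P_{\lambda'})$, with weights as in Theorem 1. After reflections, $x\le x'$. The problem with weights $\lambda(\theta)=(1-\theta)\lambda+\theta\lambda'$ separates by coordinates. If $x^j=x'^j$, this coordinate is optimal for all $\theta\in[0,1]$.

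If $x^j<x'^j$, the left derivative at $x^j$ is nonpositive for all $\theta$. The right derivative is affine in $\theta$, nonnegative at $0$ and nonpositive at $1$. Take the first $\theta$ at which one of these right derivatives vanishes. Then $x$ solves $(\mathrm P_{\lambda(\theta)})$, and so does the point obtained by slightly increasing the corresponding coordinate. Menger's theorem applies. □

The next proof is the usual argument for tight spans [3].

**Lemma 7.** *For $\ell_\infty$, the set $E(D)$ is geodesic.*

*Proof.* Call $d_k$ a *partner* of $d_i$ at $z$ if $\|z-d_i\|+\|z-d_k\|=\|d_i-d_k\|$, where $k=i$ is allowed. If every $d_i$ has a partner, then $z$ is efficient by the triangle inequality.

If $d_i$ has none, consider the cubes with centres $d_k$ and radii $\|z-d_k\|$. The $i$th cube can be shrunk slightly while the cubes still meet pairwise. They then have a common point, which dominates $z$. So $z$ is efficient exactly when every demand point has a partner at $z$.

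Let $x,x'\in E(D)$. Among the points at distance $\frac12\|x-x'\|$ from both, choose $z$ minimizing $\sum\|z-d_i\|$. Then $z\in E(D\cup\{x,x'\})$, so each $d_i$ has a partner at $z$ in this larger set. Suppose that the partner is $x$, and let $d_k$ be a partner of $d_i$ at $x$. Then

$$\|d_i-d_k\|=\|d_i-z\|+\|z-x\|+\|x-d_k\|\ge\|d_i-z\|+\|z-d_k\|.$$

So $d_k$ is a partner at $z$ as well. The same holds for $x'$. Hence $z\in E(D)$, and Menger's theorem applies. □

**Lemma 8.** *The norm $\|\cdot\|_\star$ has property* (C).

*Proof.* Write points as $(y,z)\in\mathbb R^3\times\mathbb R$, and $d_i=(y_i,z_i)$. The minisum problem separates into a problem in $y$ and a problem in $z$. The extreme points of $B$ are $(0,\pm1)$ and $(v,0)$ with $v\in\{\pm1\}^3$.

Let $(y,z')$ and $(y,z'')$ be efficient, with $z'<z<z''$. Every convex combination of their weights keeps $y$ optimal. One such combination makes the right derivative at $z$ vanish. So $(y,z)$ is efficient.

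Now let $(y,z)$ lie between two efficient points on a line parallel to $(v,0)$. By Theorem 1 and Lemmas 7 and 1, $y$ is efficient for the points $y_i$ in $\ell_\infty$. Assume that $(y,z)$ is dominated. Along some direction $(\delta,\eta)$, all distances then have nonpositive derivative, and the distance to some $d_c$ has negative derivative. We have $\eta\ne0$. After scaling and reflecting the last coordinate, $\eta=-1$.

Put $U=\{i:z_i\ge z\}$. This set is nonempty, since otherwise lowering $z$ would improve the two efficient points. Let $G_i$ be the set of signed unit vectors in $\partial\|y-y_i\|_\infty$. For $g\in G_i$,

$$\langle g,\delta\rangle\le-1\quad(i\in U),\qquad\langle g,\delta\rangle\le1\quad(i\notin U),$$

with strict inequality for $i=c$. Since $y_c$ has a partner $y_k$ at $y$, some $g\in G_c$ has $-g\in G_k$. This rules out $c\in U$.

It follows that $G\equiv G_c\cup\bigcup_{i\in U}G_i$ contains no opposite pair. Indeed, the inequalities exclude any such pair involving $U$. A pair inside $G_c$ would force $y=y_c$, and then $G_c$ would contain all six vectors and give a pair involving $U$. So some $\sigma\in\{\pm1\}^3$ has $\langle g,\sigma\rangle=-1$ for all $g\in G$.

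The points $w$ at which $\|\cdot\|_\infty$ has derivative $-1$ along $\sigma$ form the set

$$Q\equiv\{w:\max_j\sigma^jw^j+\min_j\sigma^jw^j<0\}.$$

It contains $y-y_i$ for $i\in U\cup\{c\}$. Replacing $v$ by $-v$ if necessary, at most one $\sigma^jv^j$ equals $+1$. Adding $tv$, $t>0$, to $w$ lowers the sum of the three numbers $\sigma^jw^j$ by at least $t$, and lowers their median by at most $t$. Hence $Q+tv\subset Q$.

So at $(y+tv,z)$ the direction $(\sigma,-1)$ increases no distance and decreases the distance to $d_c$. One of our two efficient points has this form, a contradiction. □

**Example.** For $\ell_\infty$ on $\mathbb R^3$, take $D_0=\{(-2,-1,\pm1),(1,2,\pm1)\}$. The point $y=(-1,-1,0)$ is at distance $1$ from both members of the first pair, and $y'=(1,1,0)$ is at distance $1$ from both members of the second. So $y,y'\in W(D_0)$.

A shortest path from $y$ to $y'$ contains a point $(0,0,t)$ with $|t|\le1$. Put $\delta=(-1,1,-1)$ if $t\ge0$, and $\delta=(-1,1,1)$ otherwise. At $(0,0,t)$, all four distances decrease at rate $1$ along $\delta$. So $W(D_0)$ is not geodesic.

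For $\|\cdot\|_\star$, take the eight points

$$D=(D_0\times\{1\})\cup\{(\pm9,0,0,-1),(0,\pm9,0,-1)\}.$$

Let $e_j$ be the unit vectors of $\mathbb R^3$. At $(y,0)$, the first four distances have subgradients $(\pm e_3,-1)$ and, twice, $(-e_2,-1)$. The last four have subgradients $(\pm e_1,1)$ and $(\pm e_2,1)$. Give weight $1$ to the first four, $5/2$ to $(e_2,1)$, and $1/2$ to the rest. The weighted sum is $0$, so $(y,0)\in E(D)$.

At $(y',0)$, the vector $-e_2$ is replaced by $e_1$, and we put the weight $5/2$ on $(-e_1,1)$. So $(y',0)\in E(D)$.

A shortest path between these two points contains some $(0,0,t,0)$ with $|t|\le1$. There the direction $(\delta,-1)$ increases no distance and decreases the distance to $(-9,0,0,-1)$. So $E(D)$ is not geodesic.

**Theorem 6.** *Let $n\ge3$.*

(i) *A norm on $\mathbb R^n$ has property* (Z) *if and only if it is linearly isometric to $\ell_1$, $\ell_2$ or $\ell_\infty$.*

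(ii) *It has property* (C) *if and only if it is one of these, or $n=4$ and it is linearly isometric to $\|\cdot\|_\star$.*

*When either property fails, it fails for a set of at most $2n+1$ demand points.*

*Proof.* Property (Z) holds for $\ell_2$ by convexity, and for $\ell_1$ and $\ell_\infty$ by Lemmas 6 and 7. It implies (C) by Lemma 1. Lemma 8 and the example settle $\|\cdot\|_\star$. Theorem 5 excludes all other norms. □

**Theorem 7.** *Let $n\ge3$. The set $W(D)$ is geodesic for every finite $D$ if and only if the norm is linearly isometric to $\ell_1$ or $\ell_2$.*

*Proof.* Sufficiency follows from Lemma 6 and convexity. For necessity, Lemma 1 and Corollary 1 allow us to assume that the norm is two-level. If $n=3$, a facet of $K$ is a parallelogram or a triangle. The norm is then $\ell_1$ or $\ell_\infty$, and the example excludes the latter.

Let $n\ge4$, and let $F$ be any facet of $K$. Call a segment $[b,c]\subset F$ a *diameter* if $[-c,b]$ is an edge of $K$. Every vertex of $F$ lies on a diameter. Two disjoint diameters could be strictly separated by an affine function on $F$, contrary to Lemma 2(ii). So the diameters meet pairwise. They are not coplanar, and hence they have a common point $o$.

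A generic affine function attains its maximum and minimum on $F$ at the ends of a diameter. Given any vertex, we can choose the function so that neither extremum occurs there. So $o$ is not a vertex, and each vertex of $F$ lies on exactly one diameter.

Thus each facet through a vertex of $K$ omits exactly one edge at that vertex, and $K$ is simple. By Theorem 4 and central symmetry, $K$ is a product of segments. The norm is $\ell_1$. □

## 6. Algorithm for block norms in $\mathbb R^3$

In this section, we fix a block norm on $\mathbb R^3$ and determine the size of $E(D)$. Constants may depend on the norm, and arithmetic operations have unit cost.

The *local cone* at $x\in E(D)$ is the set of $w$ such that $x+\varepsilon w\in E(D)$ for all small $\varepsilon>0$. We call $x$ a *vertex* if this cone is not a union of parallel lines. For a vertex $g$ of $K$, put $C_g\equiv\{y:\|y\|=\langle g,y\rangle\}$.

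**Theorem 8.** *If the norm is not linearly isometric to $\ell_1$ or $\ell_\infty$, then for each $k$ there is a set of at most $2k+4$ demand points whose efficient set has at least $k^2$ vertices.*

*Proof.* The norm is not two-level. By Theorem 3 and Lemma 3, there are a vertex $v$ of $B$ and a line $y+\mathbb Rv$ on which the gradients span $\mathbb R^3$. After perturbing $y$, the line meets the two-dimensional faces of the cones $C_g$ only transversally and in their relative interiors. We may also assume that $\langle\cdot,y\rangle$ has a unique maximizer $b$ and a unique minimizer $c$ on the polygon $\partial\|v\|$. For large $\Lambda$, the gradient at $y+tv$ is then $b$ if $t\ge\Lambda$ and $-c$ if $t\le-\Lambda$.

Take $u\ne0$ orthogonal to $b$ and $c$. Slide $y$ along the line to the first point where the gradient changes from some $g_0\in u^\perp$ to some $g_1\notin u^\perp$, and enlarge $\Lambda$ accordingly. Let $H$ be the plane spanned by $C_{g_0}\cap C_{g_1}$, so that $y\in H$ and $v\notin H$. Choose the sign of $u$ so that $\langle g_1,u\rangle<0$. Choose $v'\in\{\pm v\}$ so that $F'\equiv\partial\|v'\|$ has a vertex positive on $u$.

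For small $\delta>0$ and then large $\rho$, take the demand points

$$-y+i\Lambda v\quad(1\le i\le k),\qquad-\rho v'+j\delta y\quad(1\le j\le k).$$

Add four distant points whose distance functions have gradients $\pm b,\pm c$ near all the points $x_{ij}\equiv i\Lambda v+j\delta y$.

At $x_{ij}+w$, with $w$ small and generic, all gradients but two are among $\pm b,\pm c$. The $i$th point of the first family gives $g_0$ or $g_1$, according to the side of $H$ containing $w$. The $j$th point of the second family gives the vertex $h(w)$ of $F'$ maximizing $\langle\cdot,w\rangle$.

By Theorem 1, $x_{ij}+w$ is efficient exactly when the products of these two gradients with $u$ are both zero or have opposite signs. The condition is $\langle h(w),u\rangle=0$ on the $g_0$ side, and $\langle h(w),u\rangle>0$ on the $g_1$ side.

The last inequality defines a wedge with edge $\mathbb Rv$. Its angle is less than $\pi$, since $h(w)\in u^\perp$ for $w$ near $\pm y$. So the boundary of the local cone contains two-dimensional pieces of both planes bounding the wedge. Near $y$, it also contains a piece of $H$. These three planes have no common direction. Hence every $x_{ij}$ is a vertex. □

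The upper bound charges each vertex to its narrowest face. Such packing arguments are familiar for unions of fat objects, where they lead to near-quadratic bounds [7].

**Theorem 9.** *For every fixed block norm on $\mathbb R^3$, the set $E(D)$ has $O(m^2)$ vertices. They can be listed, with their local cones, in $O(m^2\log m)$ time.*

*Proof.* A point $x$ is dominated if and only if some direction $u$ gives all distances a nonpositive derivative and one of them a negative derivative. Equivalently, for some $u$,

$$x\notin D+C_g\ \text{ whenever }\langle g,u\rangle>0,\qquad x\in D+Q_u,$$

where $Q_u\equiv\mathbb R^3\setminus\bigcup_{\langle g,u\rangle\ge0}C_g$. Only the finitely many sign patterns of $u$ matter.

Each $C_g$ is a finite union of closed simplicial cones. Each $Q_u$ is a finite union of open simplicial cones. Indeed, it cuts the sphere in an open polygonal region. Near each point of its closure, this region is covered by finitely many open triangles contained in it, and compactness applies. Thus $E(D)$ is a Boolean combination of $O(1)$ sets $D+T$, where each $T$ is a fixed open or closed three-dimensional simplicial cone.

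In the coordinates given by the edges of $T$, the set $D+T$ is a union of translated octants. Its boundary is a Lipschitz graph. Sweep along an axis, maintaining a planar staircase as in [13]. An insertion which deletes $j$ corners produces a face consisting of $j+1$ rectangles. So three sweeps divide the boundary into $O(m)$ parallelograms with disjoint relative interiors, in $O(m\log m)$ time.

We clip these parallelograms, in the same coordinates, to a box containing $E(D)$ in its interior, and call them *tiles*. The *width* of a tile is the length of its shorter side.

A tile of width at least $\omega$ which meets a ball of radius $O(\omega)$ has area $\Omega(\omega^2)$ within a concentric ball of radius $O(\omega)$. Each of the $O(1)$ surfaces has area $O(\omega^2)$ in that ball. Hence

$$\text{a set of diameter }O(\omega)\text{ meets only }O(1)\text{ tiles of width at least }\omega.\tag{3}$$

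If all tiles through $x$ are parallel to one direction, then every $D+T$ is invariant along this direction near $x$. So a vertex lies on three tiles $R_1,R_2,R_3$ with independent normals. Let $R_1$ be the narrowest, of width $\omega$.

The planes of $R_2$ and $R_3$ are not both parallel to the long side of $R_1$. Suppose that the plane $\Pi$ of $R_2$ is not. Only finitely many directions occur, so $R_1\cap\Pi$ has length $O(\omega)$. By (3), the pair $(\Pi,R_1)$ leaves $O(1)$ choices for $R_3$. This gives $O(m^2)$ candidate points, which include all vertices.

To list the candidates, fix $\Pi$ and the orientations of $R_1$ and $R_3$. After an affine change, the traces of these two families in $\Pi$ are vertical and horizontal segments. Sweep with a vertical line. Keep the active horizontal segments in a priority search tree [15], with position as key and tile width as priority. For each $R_1$, one query reports the intersecting tiles which are at least as wide. The output for $\Pi$ has size $O(m)$, so this takes $O(m\log m)$ time.

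Finally, the local cone at a candidate $x$ is a union of cells of the fixed arrangement formed by the facet planes of the cones $T$. We test one point $x+\varepsilon w$ for each cell, treating $\varepsilon$ symbolically. Membership in $D+T$ is decided in $O(\log m)$ time by a persistent version [8] of the staircase sweep. We keep the candidates which are vertices and remove repetitions by sorting. □

## 7. Conclusions

We determined the scope of the two structural properties in [12]. In dimension at least three, efficient sets are always geodesic exactly for $\ell_1$, $\ell_2$ and $\ell_\infty$. Convexity along extreme directions admits one more norm, in dimension four. Weakly efficient sets are always geodesic only for $\ell_1$ and $\ell_2$.

The main tool was an extension of Kakutani's theorem. It also showed that every block norm on $\mathbb R^3$ other than $\ell_1$ and $\ell_\infty$ has efficient sets with quadratically many vertices. For each such norm, our algorithm lists the vertices within a logarithmic factor of the optimal worst-case time.

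## References

[1] H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen, *Geometry of ample/lopsided sets*, arXiv:2603.27835 (2026).

[2] V. Chepoi and K. Nouioua, *Pareto envelopes in $\mathbb R^3$ under $l_1$ and $l_\infty$ distance functions*, Proc. 23rd Symposium on Computational Geometry (2007), 284-293.

[3] A. W. M. Dress, *Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups*, Adv. Math., **53** (1984), 321-402.

[4] R. Durier, *On Pareto optima, the Fermat-Weber problem, and polyhedral gauges*, Math. Programming, **47** (1990), 65-79.

[5] R. Durier, *The Fermat-Weber problem and inner-product spaces*, J. Approx. Theory, **78** (1994), 161-173.

[6] R. Durier and C. Michelot, *Sets of efficient points in a normed space*, J. Math. Anal. Appl., **117** (1986), 506-528.

[7] E. Ezra and M. Sharir, *On the union of fat tetrahedra in three dimensions*, J. ACM, **57** (2009), Article 2.

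[8] J. R. Driscoll, N. Sarnak, D. D. Sleator and R. E. Tarjan, *Making data structures persistent*, J. Comput. System Sci., **38** (1989), 86-124.

[9] S. Ivanov, D. Mamaev and A. Nordskova, *Local Blaschke-Kakutani ellipsoid characterization and Banach's isometric subspaces problem*, arXiv:2311.12231 (2023).

[10] V. Kaibel and M. Wolff, *Simple 0/1-polytopes*, European J. Combin., **21** (2000), 139-144.

[11] S. Kakutani, *Some characterizations of Euclidean space*, Japan. J. Math., **16** (1939), 93-97.

[12] M. Kon, *Efficient solutions of multicriteria location problems with rectilinear norm in $\boldsymbol R^3$*, Sci. Math. Jpn. (2001).

[13] H. T. Kung, F. Luccio and F. P. Preparata, *On finding the maxima of a set of vectors*, J. ACM, **22** (1975), 469-476.

[14] J. Lawrence, *Lopsided sets and orthant-intersection by convex sets*, Pacific J. Math., **104** (1983), 155-173.

[15] E. M. McCreight, *Priority search trees*, SIAM J. Comput., **14** (1985), 257-276.

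[16] K. Menger, *Untersuchungen über allgemeine Metrik*, Math. Ann., **100** (1928), 75-163.

[17] S. Moran, A. Shlimovich and A. Yehudayoff, *Intuitive norms are Euclidean*, arXiv:2501.02561 (2025).

[18] B. Randrianantoanina, *Norm one projections in Banach spaces*, Taiwanese J. Math., **5** (2001), 35-95.
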